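# A Short Proof of the Spectral Limit for Renormalized Sample Covariance Matrices when $p/n\to0$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathbf X$ be a $p\times n$ matrix of independent and identically distributed real random variables with mean zero, variance one and finite fourth moment. Let $\mathbf T$ be a nonrandom nonnegative definite matrix whose empirical spectral distribution converges to a probability distribution. Pan and Gao proved that the empirical spectral distribution of

$$\sqrt{\frac np}\left(\frac1n\mathbf T^{1/2}\mathbf X\mathbf X^\top\mathbf T^{1/2}-\mathbf T\right)$$

has a nonrandom almost sure limit as $p\to\infty$ with $n=n(p)$ and $p/n\to0$. We give a short proof under the same assumptions. The limiting equations come from one exact identity for the expected resolvent, and the only probabilistic estimates needed are the variance of a quadratic form and a bounded-difference inequality. No truncation of the entries, Gaussian comparison or cumulant expansion is used.

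*AMS subject classifications:* 60B20, 60F15, 15B52.

*Key words:* Empirical spectral distribution, Resolvent identity, Sample covariance matrix, Semicircle law, Stieltjes transform.

## 1. Introduction

Suppose that a panel of $p$ series is observed at $n$ dates, and that a covariance matrix $\mathbf T$ describes the dependence across the series. When $p$ and $n$ are comparable, the spectrum of the sample covariance matrix is described by the results of [9] and [11]. When $p$ is large but much smaller than $n$, the natural object is the difference between the sample covariance matrix and $\mathbf T$, magnified by $\sqrt{n/p}$. Bai and Yin [2] obtained the semicircle law for this matrix when $\mathbf T=\mathbf I$. Pan and Gao [10], motivated by tests of cross-sectional uncorrelatedness, found the limit for general $\mathbf T$ under a fourth moment condition.

Several proofs are available. In [10], the entries are truncated and the Gaussian case is solved by diagonalizing $\mathbf T$ and deleting rows. The result is then transferred to other distributions by Lindeberg's method, which requires bounds on third derivatives of the resolvent. Wang and Paul [14] treat a more general separable model by the same plan, with McDiarmid's inequality controlling the fluctuations. Bao [4] gives a proof based on generalized Stein equations (we follow the description in [14, Section 3]). For $\mathbf T=\mathbf I$ and independent entries with uniformly bounded moments of every order, Diaconu [6] has recently given a moment proof modelled on the free central limit theorem.

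This paper proves the theorem of [10], with no additional assumption, by a more direct argument. The simplifications are the following.

- One matrix expectation is computed in two ways. This gives the exact identity (4.6), which holds for every admissible distribution of the entries. It replaces the Gaussian calculation, the comparison argument and the truncation of the entries.
- The remainder in this identity is bounded by the Cauchy–Schwarz inequality. The only denominators that occur are nonrandom.
- The spectrum of $\mathbf T$ is cut at a level that grows with $p$. Hence a single passage to the limit covers unbounded $\mathbf T$, and it also yields the existence of a solution to the limiting equation. No separate tightness estimate for the sample matrix is needed.

The tools are well known. Removing a column and comparing the resolvent with that of a multiple of $\mathbf T$ is the method of [11] and [12]. The closest model for our argument is Yaskov's short proof of the Marčenko–Pastur theorem [15], which uses the exchangeability of the columns in the regime $p/n\to c>0$. Subtracting a term independent of a centered summand is the familiar first move of Stein's method [13]. Concentration through ranks and bounded differences appears in [8], and is applied to the present model in [14]. The rank truncation of $\mathbf T$, at a fixed level, is used in [10]. Fixed points of self-maps of the half-plane are used for related equations in [5]. Our contribution is the combination of these devices in Step 2 of the proof.

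Section 2 states the theorem, Section 3 discusses the argument and its scope, and Section 4 contains the proof.

## 2. Large sample theory

For a real symmetric $p\times p$ matrix $\mathbf C$ with eigenvalues $\lambda_1,\dots,\lambda_p$, put

$$F^{\mathbf C}(x)=\frac1p\sum_{k=1}^p I(\lambda_k\le x).$$

The Stieltjes transform of a distribution function $F$ is $\int(x-z)^{-1}dF(x)$, where $z\in\mathbb C^+=\{z:\operatorname{Im}z>0\}$. For $F^{\mathbf C}$ it equals $p^{-1}\operatorname{tr}(\mathbf C-z\mathbf I)^{-1}$.

Let $\mathbf X=(X_{ij})_{p\times n}$ have columns $\mathbf x_1,\dots,\mathbf x_n$, and set $\mathbf r_k=\mathbf T^{1/2}\mathbf x_k$. We study

$$\mathbf A=\sqrt{\frac np}\left(\frac1n\mathbf T^{1/2}\mathbf X\mathbf X^\top\mathbf T^{1/2}-\mathbf T\right)=\frac1{\sqrt{np}}\sum_{k=1}^n\left(\mathbf r_k\mathbf r_k^\top-\mathbf T\right).\tag{2.1}$$

As in [10], the sequence is indexed by $p$, and $n=n(p)$.

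**Theorem 1** (Pan and Gao [10]). *Assume the following.*

1) *The $X_{ij}$ are i.i.d. real random variables with $EX_{11}=0$, $EX_{11}^2=1$ and $\mu=EX_{11}^4<\infty$.*

2) *$p\to\infty$ and $p/n\to0$.*

3) *$\mathbf T$ is a nonrandom, symmetric, nonnegative definite $p\times p$ matrix, and $F^{\mathbf T}$ converges weakly to a probability distribution function $H$.*

*Then, almost surely, $F^{\mathbf A}$ converges weakly to a nonrandom probability distribution function $F$ with Stieltjes transform*

$$s_1(z)=-\int\frac{dH(t)}{z+ts_2(z)},\qquad z\in\mathbb C^+.\tag{2.2}$$

*Here $s_2(z)$ is the unique solution in $\mathbb C^+$ of*

$$s_2(z)=-\int\frac{t\,dH(t)}{z+ts_2(z)},\tag{2.3}$$

*except that $s_2(z)=0$ when $H$ is the point mass at zero.*

**Remark 1.** The last clause only makes a degenerate case explicit. In that case (2.3) forces $s_2=0$, and $F$ is the point mass at zero. No bound on the norm of $\mathbf T$ and no moment of $H$ is assumed.

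**Remark 2.** For $\mathbf T=\mathbf I$, the function $s_1=s_2$ solves $s^2+zs+1=0$. Thus $F$ is the semicircle law on $[-2,2]$, which is the result of [2] up to scaling. For general $\mathbf T$, the limit agrees with that of the Wigner-type matrices in [3]; see [14].

## 3. Conclusions and discussion

The difficulty in the regime $p/n\to0$ is that the two parts of $\mathbf A$ are each of order $\sqrt{n/p}$. If they are treated separately, their leading terms must be cancelled with care. We keep them together in the centered summands of (2.1), so the cancellation is exact. The large factor $\sqrt{n/p}$ then meets the factor $1/\sqrt{np}$ from a single use of the resolvent identity, leaving $1/p$. This is the correct normalization for a quadratic form in dimension $p$.

The distribution of the entries enters the estimates only through $\mu$. The proof therefore allows this distribution to change with $p$, provided that the mean is zero, the variance is one and $\mu$ stays bounded. It also uses no relation between the matrices $\mathbf X$ for different $p$. We do not treat the separable model of [14] or the null distribution of the test statistic proposed in [10].

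## 4. Proof of Theorem 1

There are three steps. The first truncates $\mathbf T$ and controls the fluctuations, the second derives approximate versions of (2.2) and (2.3), and the third takes the limit.

Fix $z\in\mathbb C^+$ and let $v=\operatorname{Im}z$. We write $\|\cdot\|$ for the Euclidean or spectral norm, and $\|\xi\|_{L^2}=(E|\xi|^2)^{1/2}$. The letter $M$ stands for constants depending only on $z$ and $\mu$. Besides the Schwarz lemma, we quote two standard results.

- *Azuma's inequality* [1]. If $d_1,\dots,d_p$ are real martingale differences with $|d_i|\le c$, then $P(|\sum_i d_i|\ge\varepsilon)\le2\exp(-\varepsilon^2/(2pc^2))$.
- *The continuity theorem* [7]. Suppose that the Stieltjes transforms of probability distributions $F_p$ converge pointwise on $\mathbb C^+$ to a function $s$, and that $iv\,s(iv)\to-1$ as $v\to\infty$. Then $s$ is the Stieltjes transform of a probability distribution $F$, and $F_p\to F$ weakly.

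### 4.1. Step 1: Truncation of $\mathbf T$ and concentration

For real symmetric $\mathbf C$, the resolvent $\mathbf G_{\mathbf C}=(\mathbf C-z\mathbf I)^{-1}$ has norm at most $1/v$. The resolvent identity

$$\mathbf G_{\mathbf C}-\mathbf G_{\mathbf C'}=\mathbf G_{\mathbf C'}(\mathbf C'-\mathbf C)\mathbf G_{\mathbf C}$$

shows that the left side has rank at most $\operatorname{rank}(\mathbf C-\mathbf C')$. The modulus of a trace is at most the rank times the norm. Hence, for every complex matrix $\mathbf B$,

$$\left|\operatorname{tr}\mathbf B(\mathbf G_{\mathbf C}-\mathbf G_{\mathbf C'})\right|\le\frac{2\|\mathbf B\|}{v}\operatorname{rank}(\mathbf C-\mathbf C').\tag{4.1}$$

Put

$$\delta=p^{-1/2}+(p/n)^{1/2}\to0,\qquad \tau=\delta^{-1/4}\to\infty,$$

and take $p$ so large that $\tau\ge1$. Let $k_p$ be the number of eigenvalues of $\mathbf T$ above $\tau$. The sequence $F^{\mathbf T}$ is tight, so $k_p/p\to0$. Replacing these eigenvalues by zero therefore preserves assumption 3). It changes $\mathbf T^{1/2}$ by a matrix of rank $k_p$, and so it changes

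$$\mathbf A=(np)^{-1/2}\,\mathbf T^{1/2}(\mathbf X\mathbf X^\top-n\mathbf I)\mathbf T^{1/2}$$

by a matrix of rank at most $2k_p$. By (4.1), the Stieltjes transform of $F^{\mathbf A}$ changes by at most $4k_p/(vp)\to0$, for every $\mathbf X$. Since we shall conclude by the continuity theorem, we may assume from now on that $\|\mathbf T\|\le\tau$.

Write $\mathbf G=\mathbf G_{\mathbf A}$, and let $f=p^{-1}\operatorname{tr}\mathbf B\mathbf G$, where $\mathbf B$ is nonrandom and $\|\mathbf B\|\le1$. Changing one row of $\mathbf X$ affects only one row and one column of $\mathbf X\mathbf X^\top$. It thus changes $\mathbf A$ by a matrix of rank at most two, and changes $f$ by at most $4/(vp)$.

Revealing the independent rows one at a time expresses $f-Ef$ as a sum of $p$ martingale differences, each bounded by $4/(vp)$. Their orthogonality, and Azuma's inequality for the real and imaginary parts, give

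$$\|f-Ef\|_{L^2}\le\frac4{v\sqrt p},\qquad P(|f-Ef|>\varepsilon)\le4e^{-\varepsilon^2v^2p/64}.\tag{4.2}$$

### 4.2. Step 2: An identity for the expected resolvent

Let $\mathbf r=\mathbf r_1$, and let $\mathbf R$ be the resolvent of $\mathbf A-\mathbf r\mathbf r^\top/\sqrt{np}$. Then $\mathbf R$ is independent of $\mathbf x_1$, and

$$\mathbf G-\mathbf R=-\frac1{\sqrt{np}}\,\mathbf R\,\mathbf r\mathbf r^\top\mathbf G.$$

Define

$$m_p=\frac1pE\operatorname{tr}\mathbf G,\qquad g_p=\frac1pE\operatorname{tr}\mathbf T\mathbf G,\qquad q=\frac1p\,\mathbf r^\top\mathbf R\,\mathbf r.$$

Note that $|g_p|\le\tau/v$ and $\operatorname{Im}g_p=vp^{-1}E\operatorname{tr}\mathbf T\mathbf G\mathbf G^*\ge0$.

We compute $E[(\mathbf r\mathbf r^\top-\mathbf T)\mathbf G]$ in two ways. First, $\mathbf A\mathbf G=\mathbf I+z\mathbf G$, and the $n$ summands in (2.1) contribute equally to $E[\mathbf A\mathbf G]$. Hence

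$$E\left[(\mathbf r\mathbf r^\top-\mathbf T)\mathbf G\right]=\sqrt{\frac pn}\,(\mathbf I+zE\mathbf G).\tag{4.3}$$

Second, $E[(\mathbf r\mathbf r^\top-\mathbf T)\mathbf R]=0$ by independence. We may therefore replace $\mathbf G$ by $\mathbf G-\mathbf R$ on the left of (4.3), which gives

$$\mathbf I+zE\mathbf G=-\frac1pE\left[(\mathbf r\mathbf r^\top-\mathbf T)\mathbf R\,\mathbf r\mathbf r^\top\mathbf G\right]=E\left[\left(\frac{\mathbf T\mathbf R}p-q\mathbf I\right)\mathbf r\mathbf r^\top\mathbf G\right].\tag{4.4}$$

Equation (4.3) can also be written as

$$\mathbf T\,E\mathbf G=E\left[\mathbf r\mathbf r^\top\mathbf G\right]-\sqrt{\frac pn}\,(\mathbf I+zE\mathbf G).\tag{4.5}$$

Adding $g_p$ times (4.5) to (4.4), we obtain the exact identity

$$\mathbf I+(z\mathbf I+g_p\mathbf T)E\mathbf G=E\left[\left((g_p-q)\mathbf I+\frac{\mathbf T\mathbf R}p\right)\mathbf r\mathbf r^\top\mathbf G\right]-g_p\sqrt{\frac pn}\,(\mathbf I+zE\mathbf G).\tag{4.6}$$

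Call the right side $\boldsymbol\Delta$. To bound it, we first show that $q$ is close to $g_p$. With $\mathbf C=\mathbf T^{1/2}\mathbf R\mathbf T^{1/2}$,

$$\mathbf r^\top\mathbf R\,\mathbf r-\operatorname{tr}\mathbf T\mathbf R=\sum_iC_{ii}(X_{i1}^2-1)+\sum_{i<j}(C_{ij}+C_{ji})X_{i1}X_{j1}.$$

Given $\mathbf R$, the terms on the right are orthogonal. The conditional second moment is thus at most $(\mu+1)\sum_{i,j}|C_{ij}|^2\le(\mu+1)p\tau^2/v^2$. Next, $|\operatorname{tr}\mathbf T(\mathbf R-\mathbf G)|\le2\tau/v$ by (4.1). Finally, (4.2) applies with $\mathbf B=\mathbf T/\tau$. These three bounds give

$$\|q-g_p\|_{L^2}\le\frac{\tau\sqrt{\mu+1}}{v\sqrt p}+\frac{2\tau}{vp}+\frac{4\tau}{v\sqrt p}\le\frac{M\tau}{\sqrt p}.\tag{4.7}$$

For any matrix $\mathbf D$ we have $|\operatorname{tr}\mathbf D\mathbf r\mathbf r^\top\mathbf G|=|\mathbf r^\top\mathbf G\mathbf D\mathbf r|\le\|\mathbf D\|\|\mathbf r\|^2/v$. Moreover, $\|\mathbf r\|^2/p\le\tau p^{-1}\sum_iX_{i1}^2$, which has $L^2$ norm at most $\tau\sqrt\mu$. By the Cauchy–Schwarz inequality and (4.7), every nonrandom $\mathbf B$ satisfies

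$$\left|\frac1p\operatorname{tr}\mathbf B\boldsymbol\Delta\right|\le\|\mathbf B\|\left[\frac{\tau\sqrt\mu}{v}\left(\|q-g_p\|_{L^2}+\frac\tau{vp}\right)+\frac\tau v\sqrt{\frac pn}\left(1+\frac{|z|}v\right)\right]\le M\tau^2\delta\,\|\mathbf B\|.$$

Apply this to $\mathbf B=(z\mathbf I+g_p\mathbf T)^{-1}$ and to $\mathbf B=\mathbf T(z\mathbf I+g_p\mathbf T)^{-1}$. Both have norm at most $\tau/v$, because $\operatorname{Im}g_p\ge0$. Since $\tau^3\delta=\delta^{1/4}\to0$, identity (4.6) yields

$$m_p=-\int\frac{dF^{\mathbf T}(t)}{z+tg_p}+o(1),\qquad g_p=-\int\frac{t\,dF^{\mathbf T}(t)}{z+tg_p}+o(1).\tag{4.8}$$

### 4.3. Step 3: Passage to the limit

For $t\ge0$ and $\operatorname{Im}w\ge0$,

$$|z+tw|\ge v+t\operatorname{Im}w,\qquad\left|\frac{tw}{z+tw}\right|=\left|1-\frac z{z+tw}\right|\le K:=1+\frac{|z|}v.\tag{4.9}$$

Multiplying the second equation in (4.8) by $g_p$ gives $|g_p|^2\le K+o(1)|g_p|$. So $|g_p|\le L$ for all large $p$, with some $L\ge1$. Let $w$ be the limit of any convergent subsequence of $g_p$.

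We shall use the following consequence of assumption 3) and tightness. If uniformly bounded measurable functions $h_p$ on $[0,\infty)$ converge uniformly on compact sets to a continuous $h$, then $\int h_p\,dF^{\mathbf T}\to\int h\,dH$. By (4.8) and (4.9), this gives, along the subsequence,

$$m_p\to-\int\frac{dH(t)}{z+tw}.\tag{4.10}$$

If $H$ is the point mass at zero, this limit is $-1/z=s_1(z)$ whatever $w$ is, and so the whole sequence $m_p$ tends to $s_1(z)$.

Suppose that $H$ is not the point mass at zero. We have

$$\operatorname{Im}\frac{-t}{z+tg_p}=\frac{t(v+t\operatorname{Im}g_p)}{|z+tg_p|^2}\ge\frac{vt}{(|z|+Lt)^2}.$$

The last function is bounded, continuous and positive for $t>0$. Taking imaginary parts in (4.8), we find

$$\operatorname{Im}w\ge\int\frac{vt\,dH(t)}{(|z|+Lt)^2}>0.$$

Consequently $|t/(z+tg_p)|\le1/\operatorname{Im}g_p$ is eventually bounded along the subsequence, uniformly in $t$. We may thus pass to the limit in the second equation of (4.8):

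$$w=\Phi(w),\qquad\text{where}\quad\Phi(\zeta)=-\int\frac{t\,dH(t)}{z+t\zeta}.$$

The integrand of $\Phi$ is bounded by $1/\operatorname{Im}\zeta$, and $-t/(z+t\zeta)\in\mathbb C^+$ for $t>0$ and $\zeta\in\mathbb C^+$. So $\Phi$ is a holomorphic map of $\mathbb C^+$ into itself. It is not the identity, since $|\zeta\Phi(\zeta)|\le K$ by (4.9). By the Schwarz lemma, it has at most one fixed point. Hence (2.3) has exactly one solution $s_2(z)$ in $\mathbb C^+$, and every limit point $w$ of $g_p$ equals it. By (4.10), $m_p\to s_1(z)$ in this case too.

In both cases $|s_2(z)|^2\le K$, and $K=2$ when $z=iv$. Dominated convergence now gives

$$-iv\,s_1(iv)=\int\frac{iv}{iv+ts_2(iv)}\,dH(t)\to1\qquad(v\to\infty),\tag{4.11}$$

since the integrand has modulus at most one.

Finally, (4.2) with $\mathbf B=\mathbf I$ and the Borel–Cantelli lemma show that $p^{-1}\operatorname{tr}\mathbf G\to s_1(z)$ almost surely for each $z$. With probability one, this holds simultaneously on a countable dense subset of $\mathbb C^+$. The functions $p^{-1}\operatorname{tr}\mathbf G$ and $m_p$ have $z$-derivatives bounded by $v^{-2}$, so on the same event the convergence holds throughout $\mathbb C^+$. By Step 1, it also holds for the original, untruncated $\mathbf T$. In view of (4.11), the continuity theorem shows that $s_1$ is the Stieltjes transform of a probability distribution $F$, and that $F^{\mathbf A}\to F$ weakly with probability one. $\square$
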